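# When can extreme multivariate quantile regions be estimated?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An extreme quantile region is the set of probability $p=p_n\to0$ on which a density is lowest. An estimator based on $n$ independent observations is called consistent if its symmetric difference with this set has probability $o_{\mathbb P}(p)$. We consider densities on $(0,\infty)^d$, $d\ge2$, that are decreasing outside a cube and bounded away from zero on it, and whose margins are heavy-tailed with a negative second order parameter. For $\log(1/p)=n^{o(1)}$ we determine exactly when one estimator is consistent for all such densities in a given max-domain of attraction. Depending on an explicit property of the exponent measure, this is possible always, or if and only if $np\to\infty$, or never. The positive results follow from a theorem in which monotonicity is replaced by weak convergence conditions on the rescaled densities. It covers the models of Einmahl and de Haan (2009) and of Cai, Einmahl and de Haan (2011), and allows any dimension, unequal tail indices and vanishing spectral densities.

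**Running title.** Extreme multivariate quantiles.

**JEL codes.** C13, C14.

**AMS subject classifications.** Primary 62G32, 62G05; secondary 62G20, 60G70.

**Key words and phrases.** Asymptotic independence, exponent measure, extreme value, level set, monotone density, multivariate quantile.

## 1 Introduction

One way to define quantiles of a random vector is to rank the points of the sample space by the value of the density. Let $X$ have distribution $P$ and density $f$ on $E$, where $E=(0,\infty)^d$ or $E=\mathbb R^d$, $d\ge2$. A *quantile region* of probability $p\in(0,1)$ is a Borel set $Q\subset E$ such that, for some $\beta>0$,

$$\{f<\beta\}\subset Q\subset\{f\le\beta\},\qquad P(Q)=p. \tag{1}$$

Such a set always exists, and $Q^c=E\setminus Q$ has minimal volume among the sets of probability $1-p$. If (1) leaves a choice, our results hold for every choice.

We observe independent copies $X_1,\dots,X_n$ of $X$ and wish to estimate $Q=Q_n$ when $p=p_n\to0$. The most interesting case is $p=O(1/n)$, where the region holds few observations or none. An estimator $\widehat Q_n$ is a data-dependent set with a jointly measurable indicator. We call it *consistent* if

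$$\frac{P(\widehat Q_n\triangle Q_n)}{p}\xrightarrow{\mathbb P}0, \tag{2}$$

where $\triangle$ is the symmetric difference. If $\widehat Q_n$ is used to raise alarms, (2) says that missed alarms and false alarms are both rare compared with justified ones.

Einmahl and de Haan (2009) obtained (2) for decreasing bivariate densities in a max-domain of attraction; see also the published version, Einmahl, de Haan and Krajina (2013). They assume, among other things, that the rescaled densities converge, that the spectral measure has no mass on the axes, and that its density is bounded away from zero. Cai, Einmahl and de Haan (2011) treat any dimension, for a common tail index and uniform convergence of the density to a positive limit.

We ask which assumptions on the tail dependence are really needed. For decreasing densities, under the marginal conditions of Einmahl and de Haan and for $\log(1/p)=n^{o(1)}$, we give a necessary and sufficient condition in every dimension. No convergence of densities and no lower bound on the spectral density has to be assumed. The exponent measure must charge the open orthant; otherwise consistency over the domain of attraction is impossible, however slowly $p$ tends to zero. Mass on a boundary face is harmless if the limiting density is infinite on that face. If the limiting density is finite there, such mass makes consistency impossible exactly when $np\not\to\infty$.

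Section 2 contains the estimator, a general consistency theorem and the classification. Section 3 gives examples, and Section 4 the proofs.

## 2 Main Results

Operations and inequalities on vectors are coordinatewise, $\|\cdot\|$ is the maximum norm, $|B|$ is the Lebesgue measure of a set $B$, and $\bar E$ is the closure of $E$. Let $U_j(t)$ be the $(1-1/t)$-quantile of the absolute value of the $j$-th coordinate of $X$, and $U=(U_1,\dots,U_d)$. The measure $\nu_t(B)=tP(U(t)B)$ has density

$$q_t(z)=tU_1(t)\cdots U_d(t)\,f(U(t)z).$$

We assume that there are $\gamma_1,\dots,\gamma_d>0$ and a measure $\nu$ on $\bar E\setminus\{0\}$, with $\nu\{|z_j|>x\}=x^{-1/\gamma_j}$, such that

$$\nu_t(B)\to\nu(B),\qquad t\to\infty, \tag{3}$$

for all Borel sets $B$ bounded away from the origin whose boundary in $\bar E$ is $\nu$-null. On the orthant, (3) is the max-domain of attraction condition with positive indices, and $\nu$ is the exponent measure. (We do not standardize its margins.) It is well known that $U_j$ is then regularly varying with index $\gamma_j$ and that $\nu(s^\gamma B)=\nu(B)/s$ for $s>0$, where $s^\gamma=(s^{\gamma_1},\dots,s^{\gamma_d})$. Put $\Gamma=\gamma_1+\dots+\gamma_d$.

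Write $\nu(dz)=q(z)\,dz+\nu_{\rm s}(dz)$ for the Lebesgue decomposition. We use two conditions on the densities. The first is

$$q_t\to q\text{ in Lebesgue measure on bounded subsets of }E,\text{ and }q\text{ is not a.e. zero.} \tag{4}$$

The second is

$$\lim_{t\to\infty,\;E\ni y\to z}q_t(y)=\infty\quad\text{for }z=0\text{ and for }\nu_{\rm s}\text{-almost every }z. \tag{5}$$

By Lemma 1 below, there is a unique $b^*>0$ such that

$$S=\{z\in E:q(z)\le b^*\}\quad\text{satisfies}\quad\int_Sq=1.$$

We shall see that $Q_n$ is close to $U(1/p)S$. The singular part of $\nu$ does not enter the definition of $S$.

To estimate $S$, choose integers $k=k_n<n$ and numbers $h=h_n>0$ with

$$k\to\infty,\qquad k/n\to0,\qquad h\to0,\qquad kh^d/\log k\to\infty, \tag{6}$$

for instance $k=\lfloor\sqrt n\rfloor$ and $h=k^{-1/(d+2)}$. Let $\hat a_j=\hat a_j(k)$ be the $(k+1)$-th largest of $|X_{1j}|,\dots,|X_{nj}|$. Partition $E$ by the rectangular grid with a vertex at the origin and side lengths $2^{\lfloor\log_2(h\hat a_j)\rfloor}$. Let $N(C)$ be the number of observations in the cell $C$. Let $\hat m$ be the largest integer for which the cells with $N(C)\le\hat m$ together hold at most $k$ observations. Denote the union of these cells, including the empty ones, by $\widehat R$, and put $\widehat S=\widehat R/\hat a$.

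For the margins we take any positive estimators $\widehat U_j$ such that

$$\widehat U_j/U_j(1/p)\xrightarrow{\mathbb P}1,\qquad j=1,\dots,d. \tag{7}$$

Our estimator of the quantile region is

$$\widehat Q_n=\widehat U\,\widehat S. \tag{8}$$

**Theorem 1** *Let $p\to0$ and assume (3), (4), (6) and (7).*

*(a) We have*
$$\frac{|\widehat Q_n\triangle Q_n|}{|Q_n^c|}\xrightarrow{\mathbb P}0\qquad\text{and}\qquad\frac{P(Q_n\setminus\widehat Q_n)}p\xrightarrow{\mathbb P}0.$$

*(b) If (5) holds as well, then (2) holds.*

*(c) If $np\to\infty$, $k=\lfloor np\rfloor$ and $\widehat U=\hat a$, then (7) is automatic, and (2) holds without (5).*

We now turn to decreasing densities on $E=(0,\infty)^d$. Let $\mathcal F(\nu)$ be the class of densities that satisfy (3) with limit $\nu$ and the following two conditions, both taken from Einmahl and de Haan (2009). First, for some $M>0$,

$$f(x)\ge f(y)\ \text{ if }x\le y\text{ and }x\notin(0,M]^d,\qquad \inf_{(0,M]^d}f>0. \tag{9}$$

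Second, there are $\rho_j<0$ and functions $A_j\to0$ of eventually constant sign such that

$$\lim_{t\to\infty}\frac{U_j(tx)/U_j(t)-x^{\gamma_j}}{A_j(t)}=x^{\gamma_j}\frac{x^{\rho_j}-1}{\rho_j},\qquad x>0,\quad j=1,\dots,d. \tag{10}$$

For a nonempty $J\subset\{1,\dots,d\}$ consider the face $E_J=\{z\in\bar E:z_j>0\iff j\in J\}$. We call it proper if $E_J\ne E$. Proposition 3 shows that under (3) and (9) the density $q$ has a continuous decreasing version, which is either positive everywhere or identically zero. Its extension

$$\bar q(z)=\sup\{q(y):y>z\},\qquad z\in\bar E,$$

is, on each face, either finite everywhere or infinite everywhere. Hence $\nu$ is of exactly one of three types.

* **Type I:** $q>0$, and $\bar q=\infty$ on every proper face of positive $\nu$-measure. This includes every $\nu$ without mass on the proper faces.
* **Type II:** $q>0$, and $\bar q<\infty$ on some proper face of positive $\nu$-measure.
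* **Type III:** $q\equiv0$, that is, $\nu(E)=0$.

**Theorem 2** *Let $\mathcal F(\nu)$ be nonempty and let $p\to0$.*

*(I) Let $\nu$ be of type I and $\log(1/p)=n^{o(1)}$. Then the estimator (8), with choices of $k$, $h$ and $\widehat U$ that require no knowledge of $f$ or $\nu$, is consistent for every $f\in\mathcal F(\nu)$.*

*(II) Let $\nu$ be of type II. If $np\to\infty$, the conclusion of (I) holds. Otherwise no estimator is consistent for every $f\in\mathcal F(\nu)$.*

*(III) Let $\nu$ be of type III. For every estimator $\widehat Q_n$ there is an $f\in\mathcal F(\nu)$ such that*
$$\limsup_{n\to\infty}\mathbb P\left(\frac{P(\widehat Q_n\triangle Q_n)}p>1-\varepsilon\right)\ge\frac12\qquad\text{for all }\varepsilon>0.$$

*In particular, if $\log(1/p)=n^{o(1)}$, an estimator that is consistent on all of $\mathcal F(\nu)$ exists if and only if either $\nu$ is of type I, or $\nu$ is of type II and $np\to\infty$.*

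**Remark 1** In the negative statements the estimator may depend on $\nu$, and the density for which it fails does not depend on $n$. This density has $U_j(t)\sim t^{\gamma_j}$, so the margins are not the obstacle. It also has $P(f=\beta)=0$ for small $\beta$, so $Q_n$ is essentially unique. The constant 1 in (III) is the relative error of the empty set.

**Remark 2** Condition (7) is univariate. Let $k_0\to\infty$ and $k_0/n\to0$. The estimator of Weissman (1978),
$$\widehat U_j=\hat a_j(k_0)\,(k_0/(np))^{\hat\gamma_j},$$
satisfies (7) if $U_j(t)\sim c_jt^{\gamma_j}$ for some $c_j>0$, which follows from (10), and if $(\hat\gamma_j-\gamma_j)\log(k_0/(np))\xrightarrow{\mathbb P}0$.

Conversely, under (3) and (4), any estimator $\widetilde Q_n$ with the first property in Theorem 1(a) yields estimators satisfying (7). Indeed, for $0<|B|<\infty$ let $m_j(B)$ be the solution $m$ of $\int_B|x_j|/(|x_j|+m)\,dx=|B|/2$. This functional is scale equivariant and continuous for the distance $|B\triangle B'|$. By Propositions 1 and 2, $m_j(\widetilde Q_n^c)/m_j(\widehat S^c)$ satisfies (7).

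**Remark 3** Let $d=2$, and let $\psi$ be the density on $(0,\pi/2)$ of the spectral measure, as in Einmahl and de Haan (2009). Then
$$\gamma_1\gamma_2\,q(\cos^{\gamma_1}\theta,\sin^{\gamma_2}\theta)=\psi(\theta)\cos^{1-\gamma_1}\theta\,\sin^{1-\gamma_2}\theta.$$
Type III is asymptotic independence. Under asymptotic dependence, an atom of the spectral measure at $0$ is compatible with type I if and only if $\theta^{1-\gamma_2}\psi(\theta)\to\infty$ as $\theta\downarrow0$. The symmetric statement holds at $\pi/2$.

**Remark 4** The assumptions of Einmahl and de Haan (2009) imply (3) and (9), with $\nu$ of type I and without boundary mass. By Remark 2 they also give (7). So Theorem 1(b) and Proposition 3 yield their conclusion, for the different estimator (8). We do not need $d=2$, $p=O(1/n)$, $\inf\psi>0$, an assumption of density convergence, or a $\sqrt k$-limit theorem for an estimator of the spectral measure. In particular, (6) contains no bias condition.

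The assumptions of Cai, Einmahl and de Haan (2011) imply (3) and (4) on $\mathbb R^d$, with equal indices and $\nu_{\rm s}=0$. Condition (5) is then their Lemma 2, and (7) follows from Remark 2. So their model is covered too. Their Remark 2 leaves unequal indices to future work.

The idea of inflating an estimated limit set comes from these papers. Beranger, Padoan and Sisson (2021) develop Bayesian inference in the bivariate model, and Pere, Ilmonen and Viitasaari (2024) study elliptical distributions.

## 3 Illustration

We illustrate the three types by explicit densities. In each case the marginal tails have expansions in powers of $x$, from which (10) follows.

First let
$$f(x)=\frac c{1+x_1^{a_1}+\dots+x_d^{a_d}},\qquad a_j>0,\quad\sum_j1/a_j<1.$$
Here $\gamma_j=a_j^{-1}(1-\sum_i1/a_i)^{-1}$, and $t^{1+\Gamma}f(t^\gamma z)$ increases to $c/\sum_jz_j^{a_j}$. There is no boundary mass, so $\nu$ is of type I. The case $a=(3,4)$ appears in Einmahl and de Haan (2009). For $a=(2,3)$ we have $\gamma=(3,2)$, and $\psi(\theta)$ is of order $\theta$ near $0$. Their theorem does not apply to this case, whereas Theorem 2(I) applies for all $a$ and $d$.

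Next consider on $(0,\infty)^2$ the densities
$$g_1=\frac1{(1+x)^2(1+y)^2},\qquad g_2=\frac2{\pi(1+x^2+y^2)^{3/2}},\qquad g_3=\frac1{\pi\sqrt{xy}\,(1+x+y)^2}.$$
The exponent measure of $g_1$ lives on the axes and is of type III. The mixtures $(g_1+g_2)/2$ and $(g_1+g_3)/2$ both have limiting mass on the axes and in the interior. For the first, $q$ is proportional to $(x^2+y^2)^{-3/2}$, which gives type II. For the second, $q$ is proportional to $(xy)^{-1/2}(x+y)^{-2}$, which gives type I. Thus for $p=1/n$ consistent estimation is possible throughout the class $\mathcal F(\nu)$ of the second mixture, but not throughout that of the first.

## 4 Proofs

We begin with Theorem 1, and assume (3), (4) and (6) until its proof is complete.

**Lemma 1** The function $\Lambda(b)=\int_{\{q\le b\}}q$ equals $\Lambda(1)b^{1/(1+\Gamma)}$, with $0<\Lambda(1)<\infty$. For every $b>0$ we have $|\{q=b\}|=0$ and $0<|\{q>b\}|<\infty$.

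**Proof** The Lebesgue decomposition is unique, so for each $s>0$ we have $q(s^\gamma z)=s^{-1-\Gamma}q(z)$ a.e. A substitution gives $\Lambda(s^{1+\Gamma})=s\Lambda(1)$. Also $\Lambda(1)\le2^d+\nu\{\|z\|>1\}<\infty$, and $\Lambda\not\equiv0$ by (4). Thus $\Lambda$ is continuous and strictly increasing, which gives $|\{q=b\}|=0$ and $|\{q>b\}|>0$. Finally, $|\{q>b\}|\le2^d+\nu\{\|z\|>1\}/b$. □

**Lemma 2** Let $g_n\ge0$ converge to $q$ in measure on bounded sets, and let $\lim_{L\to\infty}\limsup_n\int_{\|z\|>L}g_n=0$. Suppose that
$$\{g_n<b_n\}\subset B_n\subset\{g_n\le b_n\},\qquad\int_{\{g_n<b_n\}}g_n\le1\le\int_{\{g_n\le b_n\}}g_n.$$
Then $b_n\to b^*$ and $|B_n\triangle S|\to0$.

**Proof** Fix $b>0$. Since $|\{q=b\}|=0$, the bounded functions $g_n1\{g_n\le b\}$ converge in measure on bounded sets to $q1\{q\le b\}$. Together with the tail condition this gives $\int_{\{g_n\le b\}}g_n\to\Lambda(b)$. As $\Lambda(b)<1$ for $b<b^*$ and $\Lambda(b)>1$ for $b>b^*$, we obtain $b_n\to b^*$.

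For large $n$,
$$B_n\triangle S\subset\{|q-b^*|\le2\varepsilon\}\cup\{|g_n-q|>\varepsilon\}.$$
So the part of $B_n\triangle S$ in $\{\|z\|\le L\}$ has measure tending to 0. The remaining part lies in $B_n^c\cup S^c$ and has measure at most $\int_{\|z\|>L}(g_n/b_n+q/b^*)$. Let $n\to\infty$ and then $L\to\infty$. □

Taking $g_n=q_{1/p}$ and using (1), we obtain the limit shape of the true region.

**Proposition 1** Let $S_n=Q_n/U(1/p)$. Then $|S_n\triangle S|\to0$, and $q_{1/p}\le b_n$ on $S_n$, where $b_n\to b^*$.

The next lemma is a form of Scheffé's argument.

**Lemma 3** For compact $K\subset\bar E\setminus\{0\}$ we have $\limsup_{t\to\infty}\int_K|q_t-q|\le\nu_{\rm s}(K)$.

**Proof** Write $|q_t-q|=q_t-q+2(q-q_t)_+$. The integral of the last term tends to 0 by (4) and dominated convergence. By (3) and the portmanteau theorem, $\limsup_t\nu_t(K)\le\nu(K)$. □

We now study the estimator. Put $a=U(n/k)$. By (3) and Chebyshev's inequality,

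$$k^{-1}\#\{i:X_i/a\in B\}\xrightarrow{\mathbb P}\nu(B) \tag{11}$$

for the sets $B$ in (3). Taking $B=\{|z_j|>x\}$ shows that $\hat a_j/a_j\xrightarrow{\mathbb P}1$. So, with probability tending to one, the side lengths of the grid are $2^{\lfloor\log_2(ha_j)\rfloor+i_j}$ for some $i\in\{-1,0,1\}^d$. It therefore suffices to prove our statements for each of these $3^d$ sequences of deterministic grids. We fix one of them.

After division by $a$, the cells have sides between $h/4$ and $2h$, and a common volume $v$ of order $h^d$. From now on "cell" means such a rescaled cell. The count $N(C)$ is binomial with mean $k\nu_{n/k}(C)$. Put $R_n=\widehat R/a$.

**Proposition 2** We have $|R_n\triangle S|\xrightarrow{\mathbb P}0$ and $(\hat m+1)/(kv)\xrightarrow{\mathbb P}b^*$.

**Proof** Let $g_n=N(C)/(kv)$ on the cell $C$. Then $\mathbb Eg_n=\Pi_nq_{n/k}$, where $\Pi_n$ denotes averaging over cells.

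Fix $L>2$ and small $\delta,\varepsilon>0$, and let $H=\{z\in\bar E:\delta\le\|z\|\le L\}$. Choose a compact Lebesgue-null set $Z\subset H$ with $\nu_{\rm s}(H\setminus Z)<\varepsilon$. Write $Z_r$ for its open $r$-neighbourhood, and choose $r$ with $|Z_{2r}|<\varepsilon$. Put
$$K=H\setminus Z_r,\qquad K'=\{z\in E:2\delta\le\|z\|\le L-1\}\setminus Z_{2r}.$$
For large $n$, every cell that meets $K'$ lies in $K$. There are $O(h^{-d})$ cells in $K$, so the Cauchy–Schwarz inequality gives
$$\mathbb E\int_{K'}|g_n-\mathbb Eg_n|\le\sum_{C\subset K}\sqrt{\nu_{n/k}(C)/k}=O\big((kh^d)^{-1/2}\big)\to0.$$
Cell averages of an integrable function converge to it in $L^1$. Hence, by Lemma 3,
$$\int_{K'}|\mathbb Eg_n-q|\le\int_K|q_{n/k}-q|+\int|\Pi_n(q1_K)-q1_K|\le\varepsilon+o(1).$$
The set $K'$ covers $E\cap\{\|z\|\le L-1\}$ up to measure $(4\delta)^d+\varepsilon$. Since $\delta$, $\varepsilon$ and $L$ are arbitrary,
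$$\int_{\|z\|\le L}\min(|g_n-q|,1)\xrightarrow{\mathbb P}0\qquad\text{for every }L.$$
Furthermore, by (11), $\int_{\|z\|>L}g_n\le\nu\{\|z\|>L-1\}+o_{\mathbb P}(1)$.

Every subsequence thus has a further subsequence along which $g_n$ almost surely satisfies the first two assumptions of Lemma 2. By the definition of $\hat m$, the remaining assumptions hold for the set $R_n$ and the level $(\hat m+1)/(kv)$. Lemma 2 completes the proof. □

**Lemma 4** Let $L>0$ and $0<\varepsilon<1$. With probability tending to one, all cells $C$ that meet $\{\|z\|\le L\}$ satisfy
$$(1-\varepsilon)k\nu_{n/k}(C)\le N(C)+\varepsilon^{-1}\log k.$$

**Proof** For a binomial variable $N$ with mean $\mu>0$, Chernoff's bound gives $\mathbb P(N<\mu-2\sqrt{\mu\log k})\le k^{-2}$. Moreover $2\sqrt{\mu\log k}\le\varepsilon\mu+\varepsilon^{-1}\log k$. The number of cells concerned is $O(h^{-d})=o(k)$. □

**Proof of Theorem 1** (a) Put $T_n=\widehat Q_n/U(1/p)$. Then $T_n=c_nR_n$, where
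$$c_n=\frac{\widehat U}{U(1/p)}\,\frac a{\hat a}\xrightarrow{\mathbb P}(1,\dots,1).$$
Since $|S^c|<\infty$, we have $|cS\triangle S|\to0$ as $c\to(1,\dots,1)$. Propositions 1 and 2 now give $|T_n\triangle S_n|\xrightarrow{\mathbb P}0$. The first ratio in (a) equals $|T_n\triangle S_n|/|S_n^c|$, and $|S_n^c|\to|S^c|>0$. The second equals $\int_{S_n\setminus T_n}q_{1/p}\le b_n|T_n\triangle S_n|$.

(b) It remains to show that $\int_{T_n\setminus S_n}q_{1/p}\xrightarrow{\mathbb P}0$. Given $\varepsilon>0$, take $L$ with $\nu\{\|z\|>L\}<\varepsilon$. By (5) there is a $\delta\in(0,L)$ such that $q_t>3b^*$ on $E\cap\{\|z\|<3\delta\}$ for large $t$.

Let $H=\{z\in\bar E:\delta\le\|z\|\le L\}$. Choose a compact $Z\subset H$ with $\nu_{\rm s}(H\setminus Z)<\varepsilon$ such that the limit in (5) holds at every point of $Z$. By compactness there is an $r>0$ such that $q_t>3b^*$ on $E\cap Z_{3r}$ for large $t$. Put $O_i=\{\|z\|<i\delta\}\cup Z_{ir}$ for $i=1,2,3$.

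For large $n$, a cell that meets $O_2$ lies in $O_3$, so its expected count is at least $3b^*kv$. On the other hand, apply Lemma 4 with $\varepsilon=1/2$, and Proposition 2. With probability tending to one, any cell of $R_n$ that meets the bounded set $O_2$ has expected count at most
$$2\hat m+4\log k<3b^*kv.$$
Hence, with probability tending to one, $R_n$ misses $O_2$, and therefore $T_n=c_nR_n$ misses $O_1$. On that event, with $K=H\setminus Z_r$,
$$\int_{T_n\setminus S_n}q_{1/p}\le\nu_{1/p}\{\|z\|>L\}+\int_K|q_{1/p}-q|+\int_{K\cap(T_n\triangle S_n)}q.$$
By Lemma 3 and the integrability of $q$ on $K$, this is at most $2\varepsilon+o_{\mathbb P}(1)$.

(c) Since $n/k\sim1/p$, condition (7) holds. Now $\widehat Q_n=\widehat R$, and
$$P(\widehat R\triangle Q_n)=P(\widehat R)-p+2P(Q_n\setminus\widehat R).$$
By (a) it suffices to show that $\nu_{n/k}(R_n)\le1+o_{\mathbb P}(1)$. The cells of $R_n$ hold at most $k$ observations. Summing the inequality of Lemma 4 over those that meet $\{\|z\|\le L\}$ gives, with probability tending to one,
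$$\nu_{n/k}(R_n)\le\frac1{1-\varepsilon}+O\Big(\frac{\log k}{kh^d}\Big)+\nu_{n/k}\{\|z\|>L\}.$$
Let $n\to\infty$, then $L\to\infty$ and $\varepsilon\downarrow0$. □

From here on $E=(0,\infty)^d$. We identify $E_J$ with $(0,\infty)^J$, and write $x_J=(x_j)_{j\in J}$ and $\Gamma_J=\sum_{j\in J}\gamma_j$. The dilation $s^\gamma$ acts on subvectors in the obvious way. The next result is a version of the monotone density theorem; for earlier multivariate results of this kind see de Haan and Omey (1984).

**Proposition 3** Assume (3) and (9).

(i) The restriction $\nu_J$ of $\nu$ to $E_J$ has a continuous decreasing density $q_J$, which is positive everywhere or identically zero, and $q_J(s^\gamma z)=s^{-1-\Gamma_J}q_J(z)$. In particular, $q=q_{\{1,\dots,d\}}$, and $\nu_{\rm s}$ is the restriction of $\nu$ to the proper faces. On each face, $\bar q$ is finite everywhere or infinite everywhere.

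(ii) Condition (4) holds for types I and II, and (5) holds for type I.

**Proof** (i) Let $R$ be a box with compact closure in $(0,\infty)^J$, and let $w\in[0,\infty)^J$. By (9), for large $t$,
$$\nu_t\big((R+w)\times[0,\varepsilon]^{J^c}\big)\le\nu_t\big(R\times[0,\varepsilon]^{J^c}\big).$$
The hyperplanes $\{z_j=c\}$, $c>0$, are $\nu$-null. Letting $t\to\infty$ and then $\varepsilon\downarrow0$ therefore gives $\nu_J(R+w)\le\nu_J(R)$.

It follows that $2^{m\#J}\nu_J(z+(0,2^{-m}]^J)$ is decreasing in $z$ and increasing in $m$. Call its limit $q_J(z)$. The measures with these densities converge vaguely to $\nu_J$, so $q_J$ is a density of $\nu_J$ by monotone convergence. Being decreasing and locally integrable, it is finite.

The averages of the decreasing function $q_J$ over boxes $(z,y]$ converge to $\sup_{y>z}q_J(y)$ as $y\downarrow z$. By construction this limit is $q_J(z)$. So the homogeneity of $\nu$ gives that of $q_J$ at every point. Consequently, if $s^{-\gamma}z\le y\le s^\gamma z$, then
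$$s^{-1-\Gamma_J}q_J(z)\le q_J(y)\le s^{1+\Gamma_J}q_J(z).$$
Letting $s\downarrow1$ proves continuity. Taking $s$ large shows that $q_J$ vanishes everywhere or nowhere. The function $\bar q$ is also decreasing and homogeneous, so the same comparison proves the last claim.

(ii) Let $z\in E$ and let $\varepsilon>0$ be small. For large $t$, $q_t(z)$ lies between the averages of $q_t$ over $z+(0,\varepsilon]^d$ and over $z-(0,\varepsilon]^d$. By (3) and the continuity of $q$, we get $q_t(z)\to q(z)$. This gives (4) when $q>0$.

Suppose that $\bar q(z)=\infty$. By homogeneity this is true for $z=0$, and for type I it is true $\nu_{\rm s}$-a.e. Given $b>0$, choose $y'>z$ with $q(y')>b$, and let $y\in E$ with $y<y'$. If $U(t)y\notin(0,M]^d$, then $q_t(y)\ge q_t(y')$. Otherwise $q_t(y)\ge tU_1(t)\cdots U_d(t)\inf_{(0,M]^d}f$. Both bounds exceed $b$ for large $t$, which proves (5). □

For the negative results we perturb a reference density at a sparse sequence of scales. This way of defeating an estimator with one fixed distribution is familiar from density estimation; see Devroye (1983). The work here lies in staying within $\mathcal F(\nu)$.

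Let $\mathcal F(\nu)$ be nonempty, so that the $q_J$ exist. Fix $\rho>0$ and put $r_j(x)=\gamma_j^{-1}(1+\rho)x^{-1-(1+\rho)/\gamma_j}$. For $x\notin(0,M]^d$ define

$$f_0(x)=\sum_Jq_J(x_J)1\{x_{J^c}\le1\}+\sum_{j=1}^dr_j(x_j)1\{x_i\le1\text{ for all }i\ne j\}. \tag{12}$$

Here $M>1$ is so large that this part has mass less than one. On the cube $(0,M]^d$ let $f_0$ be the constant $\kappa>0$ that makes the total mass one.

**Lemma 5** We have $f_0\in\mathcal F(\nu)$. Any density whose margins satisfy

$$P\{x_j>u^{\gamma_j}\}=u^{-1}+(1+o(1))u^{-1-\rho},\qquad u\to\infty, \tag{13}$$

satisfies (10) and $U_j(t)\sim t^{\gamma_j}$. The margins of $f_0$ satisfy (13).

**Proof** Inverting (13) gives $U_j(t)=t^{\gamma_j}(1+(\gamma_j+o(1))t^{-\rho})$. This implies (10) with $\rho_j=-\rho$ and $A_j(t)=-\rho\gamma_jt^{-\rho}$. For $f_0$, (13) holds without the $o(1)$ once $u^{\gamma_j}>M$, and (9) is clear.

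To check (3) we may replace $U(t)$ by $t^\gamma$ and use bounded Lipschitz test functions $\varphi$ that vanish near the origin. For large $t$, the $J$-th term of (12) contributes
$$\int_{(0,1]^{J^c}}\int\varphi(z_J,w/t^\gamma)\,q_J(z_J)\,dz_J\,dw$$
to $t\int\varphi(x/t^\gamma)f_0(x)\,dx$. This tends to $\int_{E_J}\varphi\,d\nu$. The terms with $r_j$ contribute $O(t^{-\rho})$. □

All densities below satisfy (13). We therefore normalize by $t^\gamma$ instead of $U(t)$, so that now $q_t(z)=t^{1+\Gamma}f(t^\gamma z)$. Condition (3) and the proofs of Propositions 1 and 3 are unaffected.

**Proposition 4** If $\nu$ is of type II and $\liminf np<\infty$, then no estimator is consistent for all $f\in\mathcal F(\nu)$ with the same univariate margins as $f_0$.

**Proof** We move probability of order $p$ from a face into a thin part of $S$. An exchange of coordinates keeps the margins fixed.

*Step 1: the perturbations.* Let $E_J$ be a proper face with $q_J>0$ and $\bar q<\infty$, and put $I=J^c$. By homogeneity there is a compact box $R\subset(0,\infty)^J$ of positive volume on which $\bar q(\cdot,0)<b^*$. Choose $\sigma>0$ with $q_J\ge2\sigma$ on $R$. Put $\chi(y)=\min((y-1)_+,1)$.

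Let $V$, $W$, $Y$ be independent random vectors such that

* $V$ has density $\sigma\chi(q_J/\sigma)/(2\alpha)$ on $(0,\infty)^J$;
* $W$ is uniform on $(0,1]^I$;
* $Y$ has density $\ell\chi(q)$ on $E$.

The normalizing constants $\alpha$ and $\ell$ are positive and finite by Lemma 1, whose proof also applies to $q_J$. These three densities, and those of $Y_I$ and $Y_J$, are decreasing.

Consider finite or infinite sequences of positive numbers $\eta_m$ and $t_m$ with

$$\alpha\ell\sum_m\eta_m\le\tfrac12,\qquad s_m:=\eta_mt_m\ge1,\qquad t_{m+1}\ge2t_m,\qquad t_1\ge2(\sigma+2\alpha\ell)/\kappa. \tag{14}$$

Put $V_m=t_m^\gamma V$ and $Y_m=s_m^\gamma Y$. Writing $[\,\cdot\,]$ for the density of a random vector, define

$$f=f_0+\sum_m\Delta_m,\qquad\Delta_m=\frac\alpha{t_m}\Big([V_m,Y_{m,I}]+[Y_{m,J},W]-[V_m,W]-[Y_m]\Big). \tag{15}$$

*Step 2: every such $f$ belongs to $\mathcal F(\nu)$.* All univariate margins of $\Delta_m$ vanish, so $f$ has the margins of $f_0$. With $\sigma_m=\sigma t_m^{-1-\Gamma_J}$, the two terms subtracted in $\Delta_m$ are

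$$\tfrac12\sigma_m\,\chi\big(q_J(x_J)/\sigma_m\big)1\{x_I\le1\}\qquad\text{and}\qquad\alpha\ell\eta_m\,s_m^{-1-\Gamma}\chi\big(s_m^{1+\Gamma}q(x)\big). \tag{16}$$

The intervals $(\sigma_m,2\sigma_m)$ are disjoint. So, on $\{x_I\le1\}$, the first terms sum to a $\frac12$-Lipschitz function of $q_J(x_J)$ that vanishes at 0. By (14), the second terms sum to such a function of $q(x)$. After subtraction, the summands $q_J$ and $q$ in (12) are thus replaced by strictly increasing functions of $q_J$ and $q$, and keep at least half their value. On the cube, the total amount subtracted is at most $(\sigma+2\alpha\ell)/t_1\le\kappa/2$. The added terms are decreasing. Hence $f$ is a density, $f\ge f_0/2$, and (9) and (10) hold.

For (3), let $\varphi$ be 1-Lipschitz with $|\varphi|\le1$ and $\varphi=0$ on $\{\|z\|\le\delta\}$. Fix $\varepsilon\in(0,\delta)$ and let $u$ be so large that $\|u^{-\gamma}\|\le\varepsilon$. Suppose that $\|Y_m/u^\gamma\|\le\varepsilon$. Then $\varphi(\cdot/u^\gamma)$ vanishes at $Y_m$ and at $(Y_{m,J},W)$. Its values at $(V_m,Y_{m,I})$ and $(V_m,W)$ differ by at most $\varepsilon1\{\|V_m/u^\gamma\|>\delta\}$. Therefore
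$$u\sum_m\Big|\int\varphi(x/u^\gamma)\Delta_m(x)\,dx\Big|\le\varepsilon\sum_m\frac{u\alpha}{t_m}\mathbb P(\|V_m/u^\gamma\|>\delta)+4\sum_m\frac{u\alpha}{t_m}\mathbb P(\|Y_m/u^\gamma\|>\varepsilon).$$
The first sum on the right is at most $\nu\{\|z\|>\delta\}$, because $\sum_m(\alpha/t_m)[V_m]\le q_J$. By (16), the $m$-th term of the second sum is at most
$$\alpha\ell\eta_m\int_{\|z\|>\varepsilon}q(z)\,1\{q(z)>(u/s_m)^{1+\Gamma}\}\,dz.$$
So the second sum tends to 0 as $u\to\infty$, by dominated convergence. Letting $\varepsilon\downarrow0$ and using Lemma 5 proves (3).

*Step 3: a uniform bound on the level.* Since $\int_Eq=\infty$, there is a compact box $H\subset E$ with $\int_Hq>4$. There are constants $t_0$ and $C_H$ such that, for $t\ge t_0$ and all $f$ of the form (15),
$$q_t\ge q/2\ \text{ on }H,\qquad\int_Hq_t\le C_H.$$
The first bound follows from $f\ge f_0/2$, and the second holds because the margins are fixed. By Markov's inequality,
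$$\int_{\{q_t\le\bar b\}}q_t\ge\frac12\Big(\int_Hq-\frac{C_H}{\bar b}\max_Hq\Big)>1$$
for a suitable constant $\bar b$. Thus, for all these $f$ and $t=1/p\ge t_0$,

$$Q_n/t^\gamma\subset\{q_t\le\bar b\}. \tag{17}$$

Choose a compact box $R'\subset(0,\infty)^I$ of positive volume on which the density of $Y_I$ is at least some $c_1>0$. Put
$$K_m=R\times\eta_m^\gamma R',\qquad c_0=\sigma c_1|R||R'|/2.$$
On $K_m$ we have $q(z)\le\bar q(z_J,0)<b^*$, so $K_m\subset S$. On the other hand, if $\Delta_m$ occurs in $f$, its first term gives

$$q_{t_m}\ge\tfrac12\sigma c_1\eta_m^{-\Gamma_I}=c_0/|K_m|\qquad\text{on }K_m. \tag{18}$$

Fix an infinite sequence $(\eta_m)$ so small that the first condition in (14) holds and $c_0/|K_m|>\bar b$ for all $m$.

*Step 4: the choice of $t_m$.* Suppose that $\widehat Q_n$ is consistent for all densities (15). There is a constant $C$ such that $np_n\le C$ for infinitely many $n$. Put $T_n=p^\gamma\widehat Q_n$ and $S_n=p^\gamma Q_n$.

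Suppose that $t_1,\dots,t_{m-1}$ have been chosen, and let $f_{m-1}=f_0+\sum_{l<m}\Delta_l$. Under $f_{m-1}$, Proposition 1 gives $|K_m\setminus S_n|\to0$. Moreover $q_{1/p}\ge\frac12\min_{K_m}q>0$ on $K_m$ for large $n$, so consistency gives $|(K_m\cap S_n)\setminus T_n|\xrightarrow{\mathbb P}0$. We can therefore choose $n_m>n_{m-1}$ with the following properties:

* $n_mp_{n_m}\le C$;
* $t_m=1/p_{n_m}$ satisfies (14) and $t_m\ge\max(t_0,8\alpha)$;
* the set of samples $\Omega_m=\{|T_{n_m}\cap K_m|\ge|K_m|/2\}$ has probability at least $1-1/m$ under $f_{m-1}$.

Let $f$ be the infinite sum (15). Under $f$, the set $K_m$ misses $S_{n_m}$, by (17) and (18). So on $\Omega_m$, (18) gives
$$P(\widehat Q_{n_m}\triangle Q_{n_m})/p_{n_m}\ge c_0/2.$$
The function $\min(f,f_{m-1})$ has integral at least $1-\sum_{l\ge m}2\alpha/t_l\ge1-4\alpha/t_m$. Its $n_m$-fold product lies below both sample densities. Hence the probability of $\Omega_m$ under $f$ is at least
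$$(1-4\alpha/t_m)^{n_m}-1/m\ge e^{-8\alpha C}-1/m.$$
This contradicts consistency at $f$. □

**Proposition 5** Statement (III) of Theorem 2 holds.

**Proof** We add almost uniform components that are too light to affect the limit $\nu$, but that determine the quantile regions.

*Step 1: the densities.* Put $\Gamma'=\Gamma-\min_j\gamma_j$. Choose $\theta\in(\Gamma'/\Gamma,1)$, and take $\rho$ in (12) so small that $\theta(1+\rho)<1$. Since $q\equiv0$, the density $f_0$ vanishes on $(M,\infty)^d$.

For $b<\min(\kappa,1)$ the set $\{f_0\le b\}$ misses the cube, and on this set every summand of (12) is at most $b$. The computation in Lemma 1 gives $\int_{\{q_J\le b\}}q_J=O(b^{1/(1+\Gamma_J)})$. Direct integration gives $\int_{\{r_j\le b\}}r_j=O(b^{(1+\rho)/(1+\rho+\gamma_j)})$. Thus

$$\int_{\{f_0\le b\}}f_0=O\big(b^{1/(1+\Gamma')}\big),\qquad b\downarrow0. \tag{19}$$

For integers $3\le n_1<n_2<\cdots$ write
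$$\pi_m=p_{n_m},\qquad s_m=\pi_m^{-\theta},\qquad B_m=(0,s_m^\gamma],\qquad\lambda_m=\frac{m\pi_m}{|B_m|}=m\pi_m^{1+\theta\Gamma},\qquad\tau_m=\frac1{mn_m}.$$
Recall that $p\to0$, $\theta(1+\rho)<1$ and $\theta\Gamma>\Gamma'$. We can therefore let $n_m$ grow so fast that $s_m$ increases, $s_1^{\gamma_j}>M$ for all $j$, and

$$\sum_mm\pi_m\le\frac\kappa2,\qquad\sum_mm\pi_ms_m^{1+\rho}<\infty,\qquad\lambda_m^{1/(1+\Gamma')}=o(\pi_m), \tag{20}$$

$$\max_j(s_{m-1}/s_m)^{\gamma_j}=o(1/m),\qquad\sum_{l>m}l\pi_l=o(\pi_m),\qquad2\sum_{l>m}\lambda_l\le\frac{\lambda_m\tau_m}{m^2}. \tag{21}$$

For $\omega\in\{1,2\}^{\mathbb N}$ put $\xi_m(x)=x_i/s_m^{\gamma_i}$ with $i=\omega_m$, and define
$$g_m=\lambda_m\big(1+\tau_m(\tfrac12-\xi_m)\big)1_{B_m},\qquad f_\omega=f_0+\sum_mg_m-\Big(\sum_mm\pi_m\Big)1_{(0,1]^d}.$$
Each $g_m$ is decreasing and has mass $m\pi_m$. So $f_\omega$ is a density satisfying (9). By (20), the mass of $\sum_mg_m$ outside $(0,u^\gamma]$ is at most
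$$\sum_{m:\,s_m>u}m\pi_m=o(u^{-1-\rho}).$$
Hence (13) and (3) are preserved, and $f_\omega\in\mathcal F(\nu)$.

*Step 2: the quantile regions.* Let $Q$ be a quantile region of $f_\omega$ of probability $\pi_m$, with level $\beta$. All estimates below are for $m\to\infty$ and are uniform in $\omega$.

Put $B_m'=(s_{m-1}^\gamma,s_m^\gamma]$ and $\mu_m(B)=\lambda_m|B\cap B_m'|$. On $B_m'$, the functions $f_0$ and $g_l$, $l<m$, vanish. So by (21),

$$0\le f_\omega-g_m\le\lambda_m\tau_m/m^2\qquad\text{and}\qquad|f_\omega/\lambda_m-1|\le\tau_m\qquad\text{on }B_m'. \tag{22}$$

Thus $P(B_m')\sim m\pi_m>\pi_m$, which forces $\beta\le2\lambda_m$. It follows that $Q$ misses the cube and the boxes $B_l$, $l<m$.

Three terms contribute to $P(Q\setminus B_m')$. The contribution of $f_0$ is $o(\pi_m)$, by (19) and (20). That of $g_m$ is at most $2\lambda_m|B_m\setminus B_m'|=o(\pi_m)$, and that of $\sum_{l>m}g_l$ is $o(\pi_m)$, both by (21). Hence $\mu_m(Q)\sim\pi_m$.

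Define $c$ by $\beta=\lambda_m(1+\tau_m(\frac12-c))$. By (22), within $B_m'$,
$$\{\xi_m>c+m^{-2}\}\subset Q\subset\{\xi_m\ge c\}.$$
So $Q$ differs from the slab $\{\xi_m>c\}$ by a set of $\mu_m$-measure at most $\pi_m/m$. Now put
$$D_m^i=\{x:x_i>(1-1/m)s_m^{\gamma_i}\},\qquad i=1,2.$$
Then $\mu_m(D_m^i)\sim\pi_m$ and $\mu_m(D_m^1\cap D_m^2)\le\pi_m/m$. Slabs in the same direction are nested. We conclude that

$$\mu_m(Q\triangle D_m^{\omega_m})=o(\pi_m),\qquad\mu_m(D_m^1\triangle D_m^2)\sim2\pi_m. \tag{23}$$

*Step 3: reduction to testing.* Given an estimator, let $\hat\omega_m$ be the smallest $i\in\{1,2\}$ that minimizes $\mu_m(\widehat Q_{n_m}\triangle D_m^i)$. By (22), (23) and the triangle inequality, there are constants $\delta_m\to0$ such that
$$\hat\omega_m\ne\omega_m\quad\Longrightarrow\quad P(\widehat Q_{n_m}\triangle Q_{n_m})\ge(1-\delta_m)\pi_m.$$
Changing only $\omega_m$ changes $f_\omega$ by at most $\tau_mm\pi_m\le\tau_m$ in $L^1$. It therefore changes the law of the sample by at most $n_m\tau_m=1/m$ in total variation.

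Let the $\omega_l$ be independent and uniform on $\{1,2\}$. Then the average of $\mathbb P_\omega(\hat\omega_m\ne\omega_m)$ over $\omega$ is at least $(1-1/m)/2$. By Fatou's lemma, applied to the complementary probabilities, the average of $\limsup_m\mathbb P_\omega(\hat\omega_m\ne\omega_m)$ is at least $1/2$. So this upper limit is at least $1/2$ for some $\omega$, and $f_\omega$ has the required property. □

Outside the cube, the densities in Propositions 4 and 5 decrease strictly along the curves $s\mapsto s^\gamma x$ as long as they are positive. By Fubini's theorem they have $P(f=\beta)=0$ for $\beta<\kappa/2$, as stated in Remark 1.

**Proof of Theorem 2** The negative statements are Propositions 4 and 5. The positive part of (II) follows from Proposition 3 and Theorem 1(c), with $h=k^{-1/(d+2)}$.

For (I), take $k=\lfloor\sqrt n\rfloor$ and $h=k^{-1/(d+2)}$. By Proposition 3 and Theorem 1(b), only (7) remains to be arranged. We use the following consequences of (10), from de Haan and Ferreira (2006, Section 2.3 and Theorem 3.2.5). The function $|A_j|$ is regularly varying with index $\rho_j$, and $U_j(t)\sim c_jt^{\gamma_j}$ with $c_j>0$. If $k_0\to\infty$, $k_0/n\to0$ and $\sqrt{k_0}A_j(n/k_0)\to0$, then the Hill estimator $\hat\gamma_j$ based on $k_0$ upper order statistics satisfies $\sqrt{k_0}(\hat\gamma_j-\gamma_j)=O_{\mathbb P}(1)$.

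Choose $k_0=\lceil(\log(n/p))^3\rceil$. Then $k_0=n^{o(1)}$, so these conditions hold whatever the values of $\rho_j<0$. Also $\log(k_0/(np))=o(\sqrt{k_0})$. Hence the estimator in Remark 2 satisfies (7). □
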